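\documentclass[a4paper]{jpconf}
\usepackage{amsmath,amssymb}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newenvironment{pf}{\par\noindent{\it Proof.} }{\hfill$\square$\par\medskip}
\newcommand{\A}{\mathcal{A}}
\newcommand{\G}{\mathcal{G}}
\newcommand{\D}{\mathsf{D}}
\newcommand{\av}[1]{\langle #1\rangle}

\begin{document}
\title{Loop correction to the Bethe critical point of the Ising ferromagnet on transitive graphs of large girth}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We determine the leading correction to the Bethe critical point of the Ising ferromagnet on every infinite vertex-transitive graph of fixed degree $\Delta\ge3$, sufficiently large girth and superlinear volume growth.
The critical inverse temperature is shifted by $(\Delta-2)\epsilon/\Delta^2$, where $\epsilon$ counts the returns of a simple random walk around loops, with a self-consistent cutoff on their length.
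The relative error tends to zero with the girth, uniformly in the graph.
On transient graphs the cutoff can be dropped, and the shift is given by the Green function of the walk.
On recurrent graphs it removes the infrared divergence of the loop expansion.
The proof is based on the exact equations for the multipoint cavity correlations. It needs neither reflection positivity nor high dimension.
\end{abstract}

\section{Introduction}
The Bethe approximation \cite{Bethe}, known as belief propagation in its algorithmic form, treats the neighbors of a spin as independent once that spin is removed.
It is exact on trees, and it is used on other graphs in the expectation that long loops have little effect.
A basic test is the critical point of the Ising ferromagnet, for which the approximation gives a value that depends only on the degree.
Fisher proved that this value is a lower bound on the critical inverse temperature $\beta_c$ \cite{Fisher}.
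We ask how large the discrepancy is, and which property of the graph determines it.

Several expansions around the Bethe approximation have been proposed \cite{CC,MR,PS,RWK,Mlayer}.
Montanari and Rizzo \cite{MR} started from exact equations for the correlations among the neighbors of a removed spin, the cavity correlations, and kept the two-point ones to first order.
On the hypercubic lattice they obtained a correction to $\beta_c$ in terms of the lattice Green function, which diverges in two dimensions.
Ohzeki \cite{Ohzeki} wrote down the corrections from cavity correlations of every order. He found numerically that iterating the corrected equations gives a finite critical point on the square lattice as well.
These computations assume that the neglected correlations are small.
In dimensions up to four the assumption is delicate, since perturbation theory fails close to the very point that one wants to locate.

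The rigorous methods for locating $\beta_c$ accurately need special geometry.
The infrared bound \cite{FSS}, recently sharpened by Qiu \cite{Qiu}, uses reflection positivity.
The lace expansion \cite{Sakai} and the method of Ref.~\cite{DMPS} apply above four dimensions.
For two-dimensional Kac interactions, a logarithmically enhanced lower bound on the shift from mean-field theory was proved in Ref.~\cite{CMP}.
The closest results on general graphs concern percolation, whose threshold tends to the tree value as the girth grows. This was shown for uniformly nonamenable graphs \cite{BNP} and then for transitive graphs of superlinear growth \cite{EH}.
Those results do not identify the leading correction.

In this paper we find the leading correction for the Ising model, including its constant, on all transitive graphs of a given degree, large girth and superlinear growth.
Graphs of dimension two, three and four are included.
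The proof has two parts.
First, we close the cavity equations by correlation inequalities, in the spirit of Brydges, Fr\"ohlich and Sokal \cite{BFS}. This locates a temperature at which the susceptibility is large.
Second, we show nonperturbatively that the transition follows almost at once.
For this we combine the Aizenman--Graham inequality \cite{AG} with an inequality of Lebowitz \cite{Leb77}, which Lebowitz and Pfister used to bound the surface tension \cite{LP}.
Applied to single bonds, the latter is too weak near the critical point.
The main new step is to carry it to long distances through the linear response of the exact cavity equations.
Uniformity in the graph comes from a growth theorem of Tessera and Tointon \cite{TT}.

\section{Bethe approximation and its first loop correction}
Let $\G$ be an infinite, connected, vertex-transitive simple graph of degree $\Delta=q+1\ge3$ and girth $g$.
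We fix a site $o$ and write $|x|$ for the distance from $o$ to $x$, $V(\rho)$ for the number of sites in a ball of radius $\rho$, and $\partial i$ for the set of neighbors of $i$.
The Hamiltonian is
\begin{equation}
H=-\sum_{\langle ij\rangle}S_iS_j,\qquad S_i=\pm1 .
\end{equation}
We denote by $\av{\cdot}$ the infinite-volume state with free boundary conditions, and put
\begin{equation}
t=\tanh\beta,\qquad C(x,y)=\av{S_xS_y},\qquad \chi=\sum_xC(o,x).
\end{equation}
The critical point $\beta_c$ is the onset of spontaneous magnetization.
The susceptibility $\chi$ is finite for $\beta<\beta_c$ and diverges as $\beta\uparrow\beta_c$ \cite{ABF,DCT}.

The Bethe approximation places the transition at $qt=1$, that is, at
\begin{equation}
\beta_B=\frac12\log\frac{\Delta}{\Delta-2}\le\beta_c .
\end{equation}
Equality holds on the tree, while $\beta_c=\infty$ if $V(\rho)=O(\rho)$.
We exclude these two cases. Thus $g<\infty$, and $\G$ has superlinear growth.

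Let $P$ be the transition matrix of the simple random walk on $\G$ and let $p_k=P^k(o,o)$. Let $p_k^T$ be the same probability on the tree of degree $\Delta$.
Then $p_k-p_k^T\ge0$ is the probability of returning at time $k$ along a path that does not reduce to a point when backtracks are erased.
We define $\epsilon$ as the unique positive solution of
\begin{equation}
\epsilon=\sum_{k\ge1}(p_k-p_k^T)\,e^{-\epsilon k}.\label{eps}
\end{equation}
Without the cutoff the sum becomes
\begin{equation}
L=\sum_{k\ge0}p_k-\frac{\Delta-1}{\Delta-2},
\end{equation}
which is finite precisely when $\G$ is transient.

\begin{theorem}\label{main}
For each $\Delta\ge3$ there are positive constants $g_0$, $K$ and $\kappa$ with the following property.
Every infinite, connected, vertex-transitive graph of degree $\Delta$, superlinear growth and finite girth $g\ge g_0$ satisfies
\begin{equation}
\left|\beta_c-\beta_B-\frac{\Delta-2}{\Delta^2}\,\epsilon\right|\le K\epsilon\,g^{-1/6}.\label{res1}
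\end{equation}
If the graph is also transient, then
\begin{equation}
\left|\beta_c-\beta_B-\frac{\Delta-2}{\Delta^2}\,L\right|\le KL^{1+\kappa}.\label{res2}
\end{equation}
\end{theorem}

Such graphs exist in every dimension $d\ge2$.
Take a finite group $F$ whose Cayley graph with respect to $f_1,\dots,f_d$ has degree $2d$ and large girth.
The subgroup of $\mathbb{Z}^d\times F$ generated by the pairs $(e_\mu,f_\mu)$ has a Cayley graph of large girth which is a finite cover of the hypercubic lattice.

From now on $g$ is large.
The letter $K$ and the constants in $O(\cdot)$ and $\asymp$ depend only on $\Delta$ and may change from line to line.
Inequalities between matrices hold entry by entry.
We need the following facts on $\bar p_k=\sup_{x,y}P^k(x,y)$, which are proved in Appendix A.

\begin{lemma}\label{walk}
We have $\log(1/\epsilon)\asymp g$, and $\bar p_k\le K\epsilon/(gk)$ for $k\ge\epsilon^{-3/4}$.
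If $\G$ is transient, then $\bar p_k\le K\epsilon^{9/8}/k$ for these $k$, and $0\le L-\epsilon\le K\epsilon^{9/8}$.
\end{lemma}

To prove (\ref{res1}) we set $\omega=1/g$. To prove (\ref{res2}) we set $\omega=\epsilon^{\kappa_0}$ with a small $\kappa_0=\kappa_0(\Delta)\le1/8$.
In both cases $\bar p_k\le K\omega\epsilon/k$ for $k\ge\epsilon^{-3/4}$.
Recall that $p_k^T\le\theta^k$ with $\theta=2\sqrt q/\Delta\in(1/q,1)$.
We use three scales: $n=\lceil1/\epsilon\rceil$, and the least integers $r$ and $m$ such that $\theta^r\le\omega^2$ and $\theta^m\le\epsilon^2$.
If $\kappa_0$ is small and $g$ is large, the ball of radius $r+1$ is a tree, and each factor $K^r$ below is at most $\epsilon^{-1/4}$.

Since $\bar p_k\le p_{2\lfloor k/2\rfloor}$, Lemma \ref{walk} and Eq.~(\ref{eps}) give
\begin{equation}
\bar p_n\le K\omega\epsilon^2,\qquad
\sum_{k>m}e^{-\epsilon k}\bar p_k\le K\epsilon,\qquad
\sum_{k>r}(k+1)e^{-\epsilon k}\bar p_k\le K\omega .\label{sums}
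\end{equation}
In the last sum, the terms with $k\le\epsilon^{-3/4}$ contribute $O(r\theta^r+\epsilon^{1/4})$ and the others contribute $O(\omega)$.

We also recall the linear response of the Bethe approximation.
Let $A_k(x,y)$ be the number of non-backtracking paths of length $k$ from $x$ to $y$.
Define $s\in(0,1/q)$ by $\Delta s/(1+qs^2)=e^{-\epsilon}$, so that $1-qs\asymp\epsilon$.
The response at $t=s$ is
\begin{equation}
\Gamma=\sum_{k\ge0}s^kA_k=\frac{1-s^2}{1+qs^2}\sum_{k\ge0}e^{-\epsilon k}P^k .\label{Gamma}
\end{equation}
This standard identity holds on the covering tree and projects to $\G$.
A walk on the tree needs more than $j$ steps to go farther than distance $j$. Hence
\begin{equation}
\Gamma^{>j}\equiv\sum_{k>j}s^kA_k\le\sum_{k>j}e^{-\epsilon k}P^k .\label{tail}
\end{equation}
Subtracting the tree value of (\ref{Gamma}) on the diagonal, and using (\ref{sums}) for the matrix square, we obtain
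\begin{equation}
\Gamma(o,o)-1=\frac{q-1}{q}\,\epsilon+O(\epsilon^2),\qquad
\sum_x\Gamma(o,x)\le\frac K\epsilon,\qquad (\Gamma^2)(x,y)\le K.\label{Gfacts}
\end{equation}

\section{Rigorous control of the cavity correlations}
We first list the correlation inequalities that we use. They hold for pair ferromagnets in zero field.
We write $S_\A=\prod_{a\in\A}S_a$ and $\av{X;Y}=\av{XY}-\av X\av Y$.
The Griffiths inequalities \cite{Ginibre} state that $\av{S_\A}\ge0$ and $\av{S_\A;S_{\mathcal B}}\ge0$.
For $|\A|$ odd, the Gaussian inequality \cite{Newman} reads
\begin{equation}
\av{S_\A S_x}\le\sum_{a\in\A}\av{S_aS_x}\av{S_{\A\setminus a}}.\label{gauss}
\end{equation}
The connected four-point function
\[
U(w,x,y,z)=\av{S_wS_x;S_yS_z}-C(w,y)C(x,z)-C(w,z)C(x,y)
\]
obeys the Lebowitz and tree diagram bounds \cite{Leb74,Aizenman},
\begin{equation}
0\le-U(w,x,y,z)\le2\sum_jC(w,j)C(x,j)C(y,j)C(z,j).\label{tree}
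\end{equation}
On $\G$ it also obeys the Aizenman--Graham inequality \cite{AG},
\begin{align}
|U(w,x,y,z)|\le{}&K\,C(w,x)\left\{C(w,y)C(w,z)+C(x,y)C(x,z)\right\}\nonumber\\
&+K\sum_j\sum_{i\in\partial j}\av{S_wS_x;S_iS_j}\,C(j,y)C(j,z).\label{ag}
\end{align}
Finally, we need the inequality of Ref.~\cite{Leb77} in differential form, and a differentiated version of (\ref{gauss}) for $|\A|$ even:
\begin{align}
\av{S_wS_x;S_yS_z}&\ge|C(w,y)C(x,z)-C(w,z)C(x,y)|,\label{leb}\\
\av{S_wS_x;S_\A}&\le2^{|\A|}\sum_{\{a,b\}\subset\A}\av{S_wS_x;S_aS_b}\av{S_{\A\setminus\{a,b\}}}.\label{dgauss}
\end{align}
These last two are proved in Appendix B.

We work in the window
\begin{equation}
W=\{\beta<\beta_c:\ s\le t\le(1+\epsilon)/q\}.
\end{equation}
Let $\av{\cdot}^{(i)}$ be the cavity state, in which the spin $i$ is removed.
For $\A\subset\partial i$ define
\begin{equation}
\pi^{(i)}_\A(x)=\frac{t^{|\A|}}{Z_i}\times
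\begin{cases}\av{S_\A S_x}^{(i)}&(x\ne i),\\ \av{S_\A}^{(i)}&(x=i),\end{cases}
\qquad Z_i=\sum_{\A\subset\partial i}t^{|\A|}\av{S_\A}^{(i)}\in[1,2^\Delta].\label{pi}
\end{equation}
These weights are nonnegative. Only odd sets contribute if $x\ne i$, and only even sets if $x=i$.

We restore the spin $i$ by inserting $\prod_{a\in\partial i}(1+tS_iS_a)$ and summing over $S_i$.
This gives $C(i,x)=\sum_\A\pi^{(i)}_\A(x)$ and, for $a\in\partial i$,
\[
C(a,x)=t^{-1}\sum_{\A\ni a}\pi^{(i)}_\A(x)+t\sum_{\A\not\ni a}\pi^{(i)}_\A(x).
\]
The part of $C(i,x)$ that is carried by the bond $ia$ is therefore
\begin{equation}
\xi_{ia}(x)\equiv\sum_{\A\ni a}\pi^{(i)}_\A(x)=\frac{t}{1-t^2}\left\{C(a,x)-tC(i,x)\right\}.\label{xi}
\end{equation}
In particular $0\le\xi_{ia}(x)\le C(i,x)$ and $\sum_x\xi_{ia}(x)=t\chi/(1+t)$.
The weights of loops through a bond and through a site are
\begin{equation}
\lambda_{ia}=\xi_{ia}(i)=\lambda_{ai},\qquad \ell=\sum_{a\in\partial i}\lambda_{ia}=\sum_\A|\A|\,\pi^{(i)}_\A(i).\label{ell}
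\end{equation}
By transitivity $\ell$ does not depend on $i$.
The deviation from the Bethe approximation is contained in the nonnegative matrix
\begin{equation}
N(i,i)=\ell,\qquad N(i,x)=\sum_{|\A|\ge3}(|\A|-1)\,\pi^{(i)}_\A(x)\quad(x\ne i).\label{N}
\end{equation}
Indeed, $C(i,x)=\delta_{ix}+\sum_a\xi_{ia}(x)-N(i,x)$.
By (\ref{xi}), this exact relation can be written in the two forms
\begin{gather}
(1+qt^2)C-t\Delta PC=(1-t^2)(I-N),\label{sd}\\
\xi_{ia}(x)=t\{\delta_{ax}-N(a,x)\}+t\sum_{b\in\partial a\setminus i}\xi_{ab}(x).\label{rec}
\end{gather}
Summing a row of (\ref{sd}) gives
\begin{equation}
\frac{1-qt}{1+t}\,\chi=1-\sum_xN(o,x).\label{sumrule}
\end{equation}
In the last term of (\ref{rec}) we write $t=s+(t-s)$ and iterate the part proportional to $s$.
The iteration converges because $qs<1$, and it yields
\begin{equation}
\xi_{oa}(x)=\sum_{k\ge1}s^{k-1}\sum_\gamma\Big[t\,\delta_{\gamma_kx}-tN(\gamma_k,x)+(t-s)\sum_{b\in\partial\gamma_k\setminus\gamma_{k-1}}\xi_{\gamma_kb}(x)\Big].\label{expand}
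\end{equation}
Here $\gamma$ runs over the non-backtracking paths of length $k$ with $\gamma_0=o$ and $\gamma_1=a$.

\subsection{Estimates at the Bethe level}
The following bounds hold throughout $W$, however close $\beta$ is to $\beta_c$.

\begin{lemma}\label{apriori}
At $t=s$ we have $\chi\asymp1/\epsilon$.
For every $\beta\in W$ we have $\ell\le K\epsilon$, $N\le K\epsilon C$, and
\begin{equation}
C(x,y)\le K\Gamma(x,y)+K\min\{\epsilon,\ \omega\epsilon^2\chi\},\qquad \sum_{k<n}(P^kC)(o,o)\le K.\label{ap}
\end{equation}
\end{lemma}

\begin{pf}
By (\ref{pi}) and (\ref{ell}), $\av{S_\A}^{(i)}\le K\ell$ for nonempty even $\A\subset\partial i$, and $\av{S_aS_x}^{(i)}\le KC(i,x)$ for $a\in\partial i$.
Hence (\ref{gauss}) gives $N\le K\ell C$.
At $t=s$, Eq.~(\ref{expand}) gives $\ell\le\Gamma(o,o)-1\le K\epsilon$, and then (\ref{sumrule}) gives $\chi\asymp1/\epsilon$.
By monotonicity, $1/\chi\le K\epsilon$ on $W$.

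For distinct $a,b,c\in\partial o$ we have
\[
\av{S_aS_b}^{(o)}\,\xi_{oc}(x)\le KN(o,x).
\]
The reason is that the terms of $\xi_{oc}(x)$ with $|\A|\ge2$ also occur in $N(o,x)$. For the remaining term we use $\av{S_aS_b}^{(o)}\av{S_cS_x}^{(o)}\le\av{S_aS_bS_cS_x}^{(o)}$.
We sum over $x$ and note that $\ell\le K\max_{a\ne b}\av{S_aS_b}^{(o)}$ by (\ref{gauss}).
With (\ref{sumrule}) this gives
\[
\ell\le\frac K\chi\sum_xN(o,x)=K\left(\frac1\chi+\frac{qt-1}{1+t}\right)\le K\epsilon .
\]

Equation (\ref{sd}) now implies
\begin{equation}
|C-PC-\alpha I|\le K\epsilon C,\qquad \alpha=\frac{q-1}{q}=\Big(\sum_kp_k^T\Big)^{-1}.\label{harm}
\end{equation}
Iterating $n$ times, we obtain
\[
C\le K\sum_{k<n}P^k+KP^nC,\qquad P^nC\le KC.
\]
By (\ref{sums}), $P^nC\le\bar p_n\chi\le K\omega\epsilon^2\chi$. This proves the bound on $C$ with the second term of the minimum.

Next put $c_k=(P^kC)(o,o)$ and $b_k=\alpha\sum_{j\ge k}p^T_j\le K\theta^k$, so that $c_0=b_0=1$.
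By (\ref{harm}) and $p_k\ge p_k^T$,
\[
c_{k+1}-b_{k+1}\le(1+K\epsilon)(c_k-b_k)+K\epsilon b_k .
\]
Hence $c_k\le K\theta^k+K\epsilon$ for $k\le n$, which proves the last claim in (\ref{ap}).

The matrix $P^nCP^n$ is positive semidefinite and has constant diagonal.
Since $CP^n\le KC$ by transposition, all its entries are at most $Kc_n\le K\epsilon$.
Applying the iterated upper bound on $C$ first from the left and then from the right gives
\[
C\le K\sum_{k<2n}P^k+KP^nCP^n\le K\Gamma+K\epsilon .
\]
\end{pf}

\subsection{Evaluation of the loop correction}
We now compute the correction while the susceptibility is not too large.
Put $\Lambda=\omega^{-3/5}$.

\begin{proposition}\label{pert}
If $\beta\in W$ and $\epsilon\chi\le\Lambda$, then
\begin{equation}
qt-1=\frac{(q-1)^2}{q(q+1)}\,\epsilon-\frac{1+t}{\chi}+O(\omega^{1/6}\epsilon).\label{eos}
\end{equation}
\end{proposition}

\begin{pf}
{\it Step 1: reduction to two-point cavity correlations.}
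By (\ref{gauss}) and Lemma \ref{apriori}, $Z_i=1+O(\epsilon)$, and $\pi^{(i)}_\A(x)=O(\epsilon^2C(i,x))$ for $|\A|\ge4$.
Thus, for $c\in\partial i$ and $x\ne i$,
\[
\ell-2\lambda_{ic}=2t^2\sum_{\{a,b\}\subset\partial i\setminus c}\av{S_aS_b}^{(i)}+O(\epsilon^2),\qquad
\xi_{ic}(x)=t\av{S_cS_x}^{(i)}+O(\epsilon C(i,x)).
\]
In the terms of (\ref{N}) with $|\A|=3$, we replace $\av{S_\A S_x}^{(i)}$ by the sum of its three pairings.
We bound the error by (\ref{tree}) in the cavity state, using $\av{S_aS_w}^{(i)}\le K\xi_{ia}(w)$.
The result is
\begin{equation}
N(i,x)=\sum_{c\in\partial i}(\ell-2\lambda_{ic})\,\xi_{ic}(x)+O\Big(\epsilon^2C(i,x)+\sum_w\Theta(i,w)C(w,x)\Big)\label{closure}
\end{equation}
for $x\ne i$, where $\Theta(i,w)=\sum_{\{a,b,c\}\subset\partial i}\xi_{ia}(w)\xi_{ib}(w)\xi_{ic}(w)$.

Put $\eta=\epsilon^2+\sum_w\Theta(o,w)$.
The error in (\ref{closure}) is $O(\eta)$ for each $x$, and its sum over $x$ is $O(\eta\chi)$.
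Since $\sum_c(\ell-2\lambda_{oc})=(q-1)\ell$ and $\ell/\chi=O(\epsilon^2)$, Eq.~(\ref{sumrule}) becomes
\begin{equation}
qt-1=t(q-1)\,\ell-\frac{1+t}{\chi}+O(\eta).\label{eos0}
\end{equation}

{\it Step 2: bound on $\eta$.}
By (\ref{ap}), $C\le K\Gamma+K\Lambda\omega\epsilon$.
Together with (\ref{sums}), (\ref{tail}) and (\ref{Gfacts}), this gives
\begin{equation}
\Gamma^{>r}C\le K\Lambda\omega,\qquad \Gamma C\le K,\qquad (\Gamma C)(o,w)\le K\Lambda\omega\quad\text{if }|w|>r.\label{conv}
\end{equation}
Let $\phi_a(w)$ be the sum of $s^k$ over the non-backtracking paths from $o$ to $w$ of length $k\le m$ whose first step is to $a$.
Dropping $N$ in (\ref{expand}), we find
\[
\xi_{oa}(w)\le K\phi_a(w)+\vartheta(w),\qquad \vartheta(w)=K\Gamma^{>m}(o,w)+K\epsilon\,(\Gamma C)(o,w).
\]
Consider a term of $\Theta(o,w)$, labeled so that $\xi_{oa}(w)\ge\xi_{ob}(w)\ge\xi_{oc}(w)$.
If $\xi_{ob}(w)\le2\vartheta(w)$, the term is at most $4\vartheta(w)^2C(o,w)$.
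Otherwise it is at most $K\{\phi_a(w)\phi_b(w)\}^{3/2}$.

For the first case, (\ref{conv}) and the bound $\Gamma^{>m}\le K\epsilon$ give
\[
\sum_w\vartheta(w)^2C(o,w)\le K\epsilon\,(\Gamma^{>m}C)(o,o)+K\epsilon^2V(r)+K(\Lambda\omega\epsilon)^2\chi\le K\omega^{1/5}\epsilon .
\]
For the second case, take two paths from $o$ with different first steps and the same endpoint, and delete their longest common final segment.
What remains is a nontrivial non-backtracking path from $o$ to $o$, of length at most $2m$, with a marked position.
The deleted segments have total weight at most $\Delta\sum_j(qs^2)^j\le K$.
Therefore
\[
\sum_w\phi_a(w)\phi_b(w)\le Km\{\Gamma(o,o)-1\}\le Km\epsilon ,
\]
and the second case contributes $O((m\epsilon)^{3/2})$.
We conclude that $\eta\le K\omega^{1/5}\epsilon$.

{\it Step 3: evaluation of $\ell$.}
We set $x=o$ in (\ref{expand}) and sum over $a$.
The Kronecker deltas give $(t/s)\{\Gamma(o,o)-1\}$.
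The other terms with $k>r$ are bounded in total by $K\epsilon(\Gamma^{>r}C)(o,o)\le K\Lambda\omega\epsilon$.

The paths with $k\le r$ lie in a tree. Write $w'$ for the neighbor of $w$ in the direction of $o$.
We start from $\xi_{oa}(o)=\lambda_{oa}\le K\epsilon$ and use (\ref{rec}), $\xi\ge0$ and $N\le K\epsilon$.
Induction on $|w|$ gives the first of the following estimates, and then the second:
\[
\xi_{w'w}(o)\le K^r\epsilon,\qquad \xi_{ww'}(o)=t^{|w|}+O(K^r\epsilon)\qquad(1\le|w|\le r+1).
\]
The terms proportional to $t-s$ with $k\le r$ thus sum to $O(K^r\epsilon^2)$.
Moreover, (\ref{closure}) gives
\[
N(w,o)=(\ell-2\lambda_{ww'})\,t^{|w|}+O(\eta+K^r\epsilon^2)\qquad(1\le|w|\le r).
\]
Let $\Sigma_k=\sum_{|w|=k}\lambda_{ww'}$.
By the symmetry of $\lambda$, we have $\Sigma_1=\ell$ and $\Sigma_k+\Sigma_{k+1}=\Delta q^{k-1}\ell$.
Hence $\Sigma_k=q^{k-1}\ell$, and $\sum_{|w|=k}(\ell-2\lambda_{ww'})=(q-1)q^{k-1}\ell$.
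Collecting the terms, we obtain
\begin{equation}
\ell=\frac{q-1}{q}\,\epsilon-(q-1)\,\ell\sum_{k=1}^rq^{-k-1}+O(r\eta+K^r\epsilon^2+\Lambda\omega\epsilon).\label{ellsum}
\end{equation}
The second term on the right is $-\ell/q+O(\omega^2\epsilon)$, and $r=O(\log(1/\omega))$.
It follows that
\[
\ell=\frac{q-1}{q+1}\,\epsilon+O(\omega^{1/6}\epsilon).
\]
Substituting this in (\ref{eos0}) proves (\ref{eos}).
\end{pf}

\subsection{Width of the critical region}
It remains to show that $\chi$ diverges soon after $\epsilon\chi$ becomes large.
By (\ref{tree}) and dominated convergence from finite volume, $\chi$ is locally Lipschitz below $\beta_c$, with derivative
\[
\chi'=\sum_x\sum_{\langle ij\rangle}\av{S_oS_x;S_iS_j}
\]
almost everywhere.

\begin{proposition}\label{crit}
Put $Y=1+\epsilon\chi'/\chi$. Then $\epsilon\chi\le KY^3$ throughout $W$.
\end{proposition}

\begin{pf}
Let $B=\sum_xC(o,x)^2$.
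In (\ref{ag}) we take $w=o$ and sum over $x$ and over the bonds $\langle yz\rangle$.
This gives $\chi^2\le KB(\chi+\chi')$, and hence $\epsilon\chi\le KBY$.
It suffices to prove that
\begin{equation}
B\le KY^2.\label{bubble}
\end{equation}

{\it Step 1: nonunimodular graphs.}
For the facts on unimodularity used here see Ref.~\cite[Chapter 8]{LyP}.
Suppose that $\G$ is not unimodular, and let $\nu(x)$ be the Haar measure of the stabilizer of $x$.
The ratios $\nu(a)/\nu(o)$ for $a\in\partial o$ are quotients of integers between $1$ and $\Delta$. They have mean one and are not all equal to one.
There are finitely many possibilities, so strict concavity gives $P\sqrt\nu\le(1-1/K)\sqrt\nu$.
By the Schur test, the norm of $P$ on square-summable functions is at most $1-1/K$.
Now (\ref{harm}) gives $\sqrt B\le1+(1-1/K+K\epsilon)\sqrt B$, and so $B\le K$.
We may therefore assume that $\G$ is unimodular.

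{\it Step 2: linear response of the cavity equations.}
Define
\[
u(y,z)=\sum_{w,x}\av{S_wS_x;S_yS_z},\qquad \psi(y,z)=\sum_w|C(w,y)-C(w,z)| .
\]
We have $0\le u\le2\chi^2$ and $u(y,y)=0$.
The mass transport principle and the inequality (\ref{leb}) give, respectively,
\begin{equation}
\sum_{a\in\partial o}u(o,a)=2\chi',\qquad u(y,z)\ge\chi\,\psi(y,z).\label{upsi}
\end{equation}
We claim that
\begin{equation}
(Pu)(i,y)\le(1+K\epsilon)\,u(i,y)+K\chi'\,C(i,y)+4\chi .\label{super}
\end{equation}

Fix $i$, and take distinct sites $w,x\ne i$.
Let $\D$ denote the derivative at zero with respect to an additional coupling between $w$ and $x$.
It sends each correlation, in the full state or in the cavity state at $i$, to its covariance with $S_wS_x$, which is nonnegative.
Equations (\ref{pi})--(\ref{sd}) remain valid at the site $i$ when the coupling is added, with $\ell$ evaluated at $i$.
Since $\ell\le1$, differentiating (\ref{ell}) gives
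\[
\frac{t}{1-t^2}\sum_{a\in\partial i}\D C(i,a)=\D\ell=\frac1{Z_i}\sum_{|\A|\ge2}(|\A|-\ell)\,t^{|\A|}\,\D\av{S_\A}^{(i)}\ge\frac{\D Z_i}{Z_i}.
\]
In particular $\D\av{S_aS_b}^{(i)}\le K\D\ell$ for $a,b\in\partial i$.
For $y\ne i$, differentiating $Z_iC(i,y)=\sum_\A t^{|\A|}\av{S_\A S_y}^{(i)}$ gives
\[
\D\av{S_aS_y}^{(i)}\le K\,\D C(i,y)+KC(i,y)\,\D\ell .
\]
For odd $\A\subset\partial i$ with $|\A|\ge3$, the inequality (\ref{dgauss}) now yields
\begin{align*}
\D\av{S_\A S_y}^{(i)}&\le K\sum_{a\in\A}\av{S_{\A\setminus a}}^{(i)}\,\D\av{S_aS_y}^{(i)}
+K\sum_{\{a,b\}\subset\A}\av{S_{\A\setminus\{a,b\}}S_y}^{(i)}\,\D\av{S_aS_b}^{(i)}\\
&\le K\epsilon\,\D C(i,y)+KC(i,y)\,\D\ell .
\end{align*}
Since $\D Z_i\ge0$, the same bound holds for $\D N(i,y)$. It also holds for $y=i$, where $\D N(i,i)=\D\ell$.
Differentiating (\ref{sd}), we obtain
\[
(P\,\D C)(i,y)\le(1+K\epsilon)\,\D C(i,y)+KC(i,y)\sum_{a\in\partial i}\D C(i,a).
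\]
We sum this over $w,x\ne i$ and use (\ref{upsi}).
By the first inequality in (\ref{tree}), the pairs with $w=i$ or $x=i$ contribute at most $4\chi$ to any entry of $u$.
This proves (\ref{super}).

We iterate (\ref{super}) $n$ times. Since $u(o,o)=0$, the last bound of (\ref{ap}) gives
\[
(P^nu)(o,o)\le K\chi'+Kn\chi\le K\chi Y/\epsilon .
\]
Together with (\ref{upsi}), this shows that
\begin{equation}
\sum_yP^n(o,y)\,\psi(o,y)+\sum_{a\in\partial o}\psi(o,a)\le KY/\epsilon .\label{grad}
\end{equation}

{\it Step 3: level sets of the correlation.}
For $0<h<1$ let $E_y=\{w:C(w,y)>h\}$. Its size $v=v(h)$ is finite and does not depend on $y$.
The function $\psi_h(y,z)=|E_y\triangle E_z|$ is an invariant pseudometric, and $\int_0^1\psi_h\,dh=\psi$.
Let $b=b(h)$ be the left side of (\ref{grad}) with $\psi_h$ in place of $\psi$.
We have $b>0$, since otherwise all the sets $E_y\ni y$ would coincide.
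We claim that
\begin{equation}
M(h)\equiv\min\{v,\ \sqrt v/\epsilon\}\le Kb(h).\label{iso}
\end{equation}
The argument adapts that of Coulhon and Saloff-Coste \cite{CSC}.
We may assume $b<v/2$.
Form a graph $\G'$ by joining distinct sites $y$ and $z$ whenever $\psi_h(y,z)\le2b$, and write $V'$ for its volume function.
This graph is transitive. It contains $\G$, so it is connected and has superlinear growth.
It is locally finite, because adjacent sites have $E_y\cap E_z\ne\emptyset$.

By Markov's inequality, the unit ball of $\G'$ at $o$ has $P^n(o,\cdot)$-measure at least $1/2$.
Hence $V'(1)\ge1/(2\bar p_n)\ge1/(K\epsilon^2)$.
Let $j=\lfloor v/(2b)\rfloor\ge v/(4b)$.
Each site $y$ within distance $j$ of $o$ in $\G'$ has $|E_o\cap E_y|\ge v/2$.
The symmetry of $C$ gives $\sum_y|E_o\cap E_y|=v^2$, and so $V'(j)\le2v$.
On the other hand, the growth theorem (\ref{TT}) gives $V'(j)\ge j^2V'(1)/K$.
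Thus $v^2/(b\epsilon)^2\le Kv$, which proves (\ref{iso}).

By (\ref{grad}) and (\ref{iso}), $\int_0^1M\,dh\le KY/\epsilon$.
Since $M$ is nonincreasing, we also have $hM(h)\le KY/\epsilon$.
Using $v\le M+\epsilon^2M^2$, we find
\[
\sum_x\min\{C(o,x),\epsilon\}^2=2\int_0^\epsilon h\,v(h)\,dh\le KY+KY^2 .
\]
Finally, (\ref{ap}) implies $C\le K\Gamma+K\min\{C,\epsilon\}$, and $\sum_x\Gamma(o,x)^2\le K$ by (\ref{Gfacts}).
This proves (\ref{bubble}).
\end{pf}

\subsection{Location of the critical point}
We now prove Theorem \ref{main}.
At $t=s$ we have $\epsilon\chi\le K<\Lambda$.
Since $(q-1)^2<q(q+1)$, Proposition \ref{pert} shows that $qt-1\le(1-1/K)\epsilon$ as long as $\beta\in W$ and $\epsilon\chi\le\Lambda$.
The susceptibility is continuous below $\beta_c$ and diverges there.
Hence there is $\beta_0\in W$ with $\epsilon\chi(\beta_0)=\Lambda$, and it satisfies
\begin{equation}
q\tanh\beta_0-1=\frac{(q-1)^2}{q(q+1)}\,\epsilon+O(\omega^{1/6}\epsilon).\label{beta0}
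\end{equation}

For $\beta\in W$ with $\beta\ge\beta_0$, Proposition \ref{crit} gives $Y\ge2$ and
\[
-\frac{d}{d\beta}(\epsilon\chi)^{-1/3}=\frac{Y-1}{3\epsilon\,(\epsilon\chi)^{1/3}}\ge\frac1{K\epsilon}.
\]
The interval $W$ therefore ends within $K\epsilon\Lambda^{-1/3}=K\omega^{1/5}\epsilon$ of $\beta_0$.
By (\ref{beta0}) it cannot end at $t=(1+\epsilon)/q$, so it ends at $\beta_c$.
Thus (\ref{beta0}) also holds with $\beta_c$ in place of $\beta_0$.
Since $d\beta/dt=q^2/(q^2-1)$ at $t=1/q$, we obtain
\begin{equation}
\beta_c-\beta_B=\frac{q-1}{(q+1)^2}\,\epsilon+O(\omega^{1/6}\epsilon).
\end{equation}
With $\omega=1/g$ this is (\ref{res1}).
With $\omega=\epsilon^{\kappa_0}$, the last claim of Lemma \ref{walk} turns it into (\ref{res2}), where $\kappa=\kappa_0/6$. \hfill$\square$

\section{Discussion}
On transitive graphs of large girth and superlinear growth, the two-point cavity correlations determine the leading shift of the critical point.
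The connected multipoint correlations and the nonperturbative critical region both contribute at smaller order.
On recurrent graphs, loops much longer than $1/\epsilon$ do not affect the leading term.
This supports the view of Ref.~\cite{Ohzeki} that the two-dimensional divergence is an artifact of the expansion, although we have not analyzed the iteration used there.

Our coefficient differs from the published one.
In our notation, Eq.~(3.17) of Ref.~\cite{MR} reads $\tanh\beta_c=1/q+(q-1)^2L/q^3$.
Its correction is larger than that of (\ref{res2}) by the factor $\Delta/(\Delta-1)$.
The linear response there is computed without removing the cavity spin, and the formula is what one obtains by omitting the second term on the right of (\ref{ellsum}).

An exactly solvable case confirms our coefficient.
For even $\Delta$, take the free product of $\Delta/2$ cycles of length $g$.
Its critical point solves $(q-1)(t-t^g)=(1-t)(1+t^g)$, so that $qt-1\sim(q^2-1)q^{-g-1}$.
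Counting non-backtracking returns gives $L\sim(q+1)^2q^{-g}/(q-1)$, in agreement with (\ref{res2}).

The cubic lattice has girth four and lies outside the theorem.
Evaluated there, the formula in (\ref{res2}) gives $0.232$. This may be compared with the value $0.238$ of Refs.~\cite{MR,Ohzeki} and with the numerical value $0.2217$.

We have not optimized the error exponents, and our constants depend on the degree.
The proof uses ferromagnetic inequalities throughout. It does not apply to the multicritical point of the $\pm J$ model, which was also examined in Ref.~\cite{Ohzeki}.

\appendix
\section{Estimates on the random walk}
We use two results from geometry.
The first is due to Tessera and Tointon \cite{TT}; see Corollary 1.11 there for groups and Section 7.2 for transitive graphs.
There is an absolute constant $c>0$ such that, for $d=2$ or $3$, every connected, locally finite, vertex-transitive graph either has $V(j)=O(j^{d-1})$ or satisfies
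\begin{equation}
V(j)\ge c\,j^d\,V(1)\qquad\text{for all }j\ge1.\label{TT}
\end{equation}
The constant does not depend on the degree.
We apply this to the graph that joins the sites of $\G$ at distance at most $\rho$.
It gives $V(j\rho)\ge cj^dV(\rho)$ with $d=2$.
If $\G$ is transient we may take $d=3$, since graphs of at most quadratic growth are recurrent.

For the second result, let $\rho(u)$ be the least positive radius with $V(\rho(u))\ge u$.
Every finite set $E$ in a transitive graph has at least $|E|/(2\rho(2|E|))$ boundary edges \cite{CSC,LyP}.
The bound of Morris and Peres \cite{MP} then gives
\begin{equation}
\bar p_k\le\delta\qquad\text{whenever}\qquad k\ge K\int_1^{K/\delta}\rho(u)^2\,\frac{du}{u}.\label{MPb}
\end{equation}
Their bound concerns the lazy walk $(I+P)/2$.
It transfers to $P$ because the spectral theorem and $p_{2k+1}\ge0$ show that $p_{2k+2}$ is at most twice the lazy return probability at time $2k+1$.

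\medskip\noindent{\it Proof of Lemma \ref{walk}.}
We have $p_k=p_k^T$ for $k<g$, and $p_k\le\bar p_{g-1}\le\theta^{g-2}$ for $k\ge g$.
Thus (\ref{eps}) gives $\epsilon^2\le\theta^{g-2}$.
A shortest cycle through $o$ gives $\epsilon\ge\Delta^{-g}e^{-\epsilon g}$.
Hence $\log(1/\epsilon)\asymp g$.

Let $R$ be the largest power of two not exceeding $\epsilon^{-1/4}$.
We claim that
\begin{equation}
V(R)\ge\frac{gR^2}{K\epsilon}.\label{vol}
\end{equation}
This is clear if $V(R)\ge\epsilon^{-2}$.
Otherwise, consider the powers of two $\rho\in[\sqrt R,R/2]$, whose number is of order $g$.
The product of the ratios $V(2\rho)/V(\rho)$ is at most $\epsilon^{-2}$, so at least half of them satisfy $V(2\rho)\le KV(\rho)$.

For such a $\rho$, the test function $\max\{2\rho-|x|,0\}$ shows that the restriction of $P$ to the ball of radius $2\rho$ has an eigenvalue at least $1-K/\rho^2$.
Taking the trace of its $k$th power gives $V(2\rho)\,p_k\ge(1-K/\rho^2)^k$ for even $k$.
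Therefore
\[
\sum_{\rho^2\le k<4\rho^2}p_k\ge\frac{\rho^2}{KV(\rho)}\ge\frac{R^2}{KV(R)},
\]
where the last step uses (\ref{TT}).
We sum over these values of $\rho$.
By (\ref{eps}), $\sum_{R\le k\le R^2}p_k\le K\theta^R+K\epsilon\le K\epsilon$, and (\ref{vol}) follows.

From (\ref{TT}) and (\ref{vol}) we obtain $\rho(u)\le KR\,\{1+(u\epsilon/(gR^2))^{1/d}\}$.
The integral in (\ref{MPb}) is then at most $KR^2\{\log(K/\delta)+(\epsilon/(gR^2\delta))^{2/d}\}$.
For $k\ge\epsilon^{-3/4}$ the quantity $R^2\log k$ is negligible compared with $k$, and we conclude that
\[
\bar p_k\le\frac{K\epsilon}{gk}\left(\frac{R^2}{k}\right)^{d/2-1}.
\]
The cases $d=2$ and $d=3$ give the two bounds on $\bar p_k$.
In the transient case they also give
\[
L-\epsilon=\sum_k(p_k-p_k^T)(1-e^{-\epsilon k})\le K\epsilon^{5/4}+\sum_{k\ge\epsilon^{-3/4}}K\epsilon Rk^{-3/2}\le K\epsilon^{9/8}.
\]
This proves the lemma. \hfill$\square$

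\section{Two correlation inequalities}
It suffices to consider finite graphs.

To obtain (\ref{leb}), let $S'$ be an independent copy of $S$.
Ginibre's inequality \cite{Ginibre} states that any product of factors $S_\A\pm S'_\A$ has nonnegative expectation.
We apply it to
\[
(S_wS_x-S'_wS'_x)(S_yS_z-S'_yS'_z)(S_wS_y\pm S'_wS'_y)^2 .
\]
The expectation of this product is four times
\[
\av{S_wS_x;S_yS_z}\pm\{C(w,y)C(x,z)-C(w,z)C(x,y)\},
\]
which proves (\ref{leb}).

To obtain (\ref{dgauss}), we may assume $w\ne x$. We use random currents \cite{Aizenman}.
By the switching lemma, $\av{S_wS_x;S_\A}$ is the normalized weight of the pairs of currents $({\bf n}_1,{\bf n}_2)$ with source sets $\A\triangle\{w,x\}$ and $\emptyset$ such that ${\bf n}_1+{\bf n}_2$ does not connect $w$ to $x$.

For disjoint odd sets $\mathcal X$ and $\mathcal Y$, take $\A=\mathcal X\cup\mathcal Y$ in this representation.
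Let $T_{wx}(\mathcal X,\mathcal Y)$ be the contribution of the pairs in which the cluster of $w$ contains $\mathcal X$ and avoids $\mathcal Y\cup\{x\}$.
Each cluster contains an even number of sources.
Thus, for a given $\A$, the covariance $\av{S_wS_x;S_\A}$ is the sum of $T_{wx}(\mathcal X,\A\setminus\mathcal X)$ over the odd subsets $\mathcal X\subset\A$.

Condition on the cluster of $w$.
The sum over the currents outside it is proportional to the expectation of $S_xS_{\mathcal Y}$ in the graph with the cluster removed, and the prefactor does not depend on $\mathcal Y$.
The inequality (\ref{gauss}) in that graph and the Griffiths inequalities give
\[
T_{wx}(\mathcal X,\mathcal Y)\le\sum_{b\in\mathcal Y}T_{wx}(\mathcal X,\{b\})\av{S_{\mathcal Y\setminus b}}.
\]
In the pairs counted by $T_{wx}(\mathcal X,\{b\})$, parity forces $b$ to lie in the cluster of $x$, and this cluster avoids $\mathcal X\cup\{w\}$.
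We can therefore repeat the argument with $w$ and $x$ exchanged:
\[
T_{wx}(\mathcal X,\{b\})\le T_{xw}(\{b\},\mathcal X)\le\sum_{a\in\mathcal X}T_{xw}(\{b\},\{a\})\av{S_{\mathcal X\setminus a}}.
\]
Finally, $T_{xw}(\{b\},\{a\})\le\av{S_wS_x;S_aS_b}$ and $\av{S_{\mathcal X\setminus a}}\av{S_{\mathcal Y\setminus b}}\le\av{S_{\A\setminus\{a,b\}}}$.
Summing over $\mathcal X$ proves (\ref{dgauss}).

\end{document}
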